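\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\allowdisplaybreaks
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\T}{^{\mathsf T}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Fundamental Limits of Polynomial Aggregation\\
with Stragglers and Linearly Coded Storage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master wants a weighted sum of a polynomial of degree $d\ge2$, applied element-wise to $K$ real or complex data matrices. It must recover the sum exactly although any $S$ workers may fail to respond. When each worker stores one matrix, gradient coding uses $K(S+1)$ workers and Lagrange coded computing uses $d(K-1)+S+1$. We ask whether a scheme that exploits both the sum and the polynomial can use fewer. Each worker may store any linear function of all data entries, of the size of one matrix, and may return any smooth function of what it stores. Under linear decoding, we prove that the minimum number of workers is the smaller of the two counts whenever $S\ne d-1$. For $S\le d-2$, no linear coding of the data reduces the total storage of gradient coding. At $S=d-1$, where both counts equal $dK$, we prove the lower bound $(d-\frac12)K$ in general. We prove the bound $dK$ for individual decoding, for real aggregates of even degree with positive weights, and for workers that only evaluate the polynomial on their stored symbols. For $S\ne d-1$, the minimum is also unchanged by smooth nonlinear decoding if the output is a scalar and the responses are a small enough fraction of the data size.
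\end{abstract}

\section{Introduction}
Coded distributed computing adds redundancy to the tasks of the workers, so that a master can finish a computation without waiting for stragglers. Its basic cost is the amount of data that the workers must store. When the storage per worker is fixed, this cost becomes the \emph{minimum number of workers} needed to tolerate $S$ stragglers.

Two families of schemes dominate the subject. Gradient coding \cite{GC,YeAbbe} applies to sums of arbitrary functions. It stores uncoded data and codes the responses, and every data point is stored $S+1$ times. Polynomial-based schemes, such as MatDot codes \cite{MatDot}, entangled polynomial codes \cite{Entangled} and Lagrange coded computing (LCC) \cite{LCC}, code the data instead. Their redundancy is governed by the degree of the computation, and each further straggler costs only one further worker.

Both families apply to the weighted aggregation
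\begin{equation}
\label{eq-goal}
\bm Y\triangleq\sum_{k=1}^{K}w_kF(\bm X_k),
\end{equation}
where the weights $w_k$ are nonzero and $F$ is a polynomial of degree $d$ acting element-wise on the data matrices $\bm X_k$. Zhong, Kliewer and Ji \cite{CPA} singled out this problem as \emph{coded polynomial aggregation} (CPA) and asked whether the two structures in \eqref{eq-goal} can be exploited together. Without stragglers, they showed that a Lagrange encoder with suitable evaluation points needs $(d-1)(K-1)+1$ responses for $d\ge2$, in place of $d(K-1)+1$. Related savings are known under a privacy constraint \cite{Harmonic} and under approximate recovery \cite{Approx}.

The known converses do not answer this question when there are stragglers, because each assumes the form of one family. The bound of \cite{GC} assumes uncoded storage. The tight bounds of \cite{LCC} (individual decoding) and \cite{Entangled} (matrix products) assume that a worker holds a single linear combination of whole input blocks and evaluates the given function on it. They exclude schemes that split the blocks, store several coded pieces, and compute functions that couple the pieces. For such workers, the closest result we know is that of Li et al.\ \cite{PCR}. It concerns least squares, where $d=2$, and leaves a gap of a factor of two. This raises three questions.
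\begin{enumerate}
\item \emph{Can coding the data reduce the storage of gradient coding when $F$ is a polynomial?}
\item \emph{Can aggregation, together with more general workers, reduce the number of workers of LCC?}
\item \emph{Do the answers depend on linear decoding?}
\end{enumerate}
We allow arbitrary linear storage and arbitrary smooth worker computations, and obtain the following results for $d\ge2$.
\begin{enumerate}
\item Under linear decoding, the total storage is at least $S+1$ times the data size if $S\le d-2$. Gradient coding is therefore optimal in this range, for every number of workers.
\item Under linear decoding and with one matrix of storage per worker, LCC uses the fewest workers if $S\ge d$. The minimum number of workers is thus determined for all $S\ne d-1$. For $S=d-1$ we determine it in three important cases, and within a factor $1-\frac1{2d}$ in general.
\item For a scalar output, sufficiently short responses and $S\ne d-1$, smooth nonlinear decoders save no worker.
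\end{enumerate}

Earlier converses, like the product Singleton bound \cite{Singleton}, partition the workers into sets whose stored symbols are nearly a basis. Such partitions need not exist when a worker stores many symbols. We instead attach a generic vector to each worker and multiply the aggregation form by a determinant. Attaching generic vectors is familiar from the linear representation of matroid union \cite{Whiteley}, and our use of genericity rests on a lemma of Flanders \cite{Flanders}.

\section{Problem Formulation}
Let $\F$ be $\mathbb R$ or $\mathbb C$, let $[N]\triangleq\{1,\dots,N\}$, and assume $d\ge2$ throughout. The entries of the matrices $\bm X_k\in\F^{q\times v}$, $k\in[K]$, are stacked into a vector $x\in\F^m$ with $m\triangleq Kqv$. If $x_i$ is an entry of $\bm X_k$, we put $\omega_i\triangleq w_k$. The sum of all entries of $\bm Y$ is then
\begin{equation}
\label{eq-y}
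y\triangleq\sum_{i=1}^m\omega_iF(x_i).
\end{equation}

\subsection{CPA with Linearly Coded Storage}
A scheme with $N$ workers has three phases, and all of them may depend on $F$ and on the weights.

\subsubsection{Encoding}
Worker $n$ stores $E_nx$, where $E_n\in\F^{r_n\times m}$ is arbitrary. We call $r_n$ its \emph{storage}.

\subsubsection{Computing}
Worker $n$ returns $g_n(E_nx)$, where $g_n$ is any vector-valued smooth map. Smooth means $d$ times continuously differentiable in the real sense. The length of the response is not restricted.

\subsubsection{Decoding}
The master applies a linear map to the responses that it receives. The map may depend on the set of stragglers.

\begin{definition}[Feasibility]
A scheme is \emph{feasible against $S$ stragglers} if, for every set of at most $S$ missing responses, the master obtains $\bm Y$ for all $x$. It \emph{decodes individually} if the master can obtain every $F(\bm X_k)$ in the same way.
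\hfill$\diamond$
\end{definition}

\begin{definition}[Minimum Number of Workers]
$N^*$ is the least $N$ for which some scheme with $r_n\le qv$ for all $n$ is feasible against $S$ stragglers.
\hfill$\diamond$
\end{definition}

Some restriction on encoding and decoding is unavoidable. A nonlinear encoder could store $\bm Y$ itself. A nonlinear decoder with long responses could download the data and compute $\bm Y$ alone.

\subsection{Replication and Lagrange Baselines}
\begin{lemma}[\cite{GC,LCC}]
\label{le-base}
$N^*\le\min\{K(S+1),\,d(K-1)+S+1\}$.
\end{lemma}
\begin{IEEEproof}
For the first bound, give each $\bm X_k$ to $S+1$ workers. For the second, let $E(z)$ have degree at most $K-1$ and take the values $\bm X_k$ at $K$ distinct points. Worker $n$ returns $F(E(\beta_n))$, where the $\beta_n$ are distinct. Any $d(K-1)+1$ responses determine $F(E(z))$ linearly.
\end{IEEEproof}

Both schemes decode individually. The first count minus the second is $(K-1)(S+1-d)$, so they cross at $S=d-1$.

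\section{Main Results}
\subsection{Necessary Storage}
\begin{theorem}
\label{th-storage}
Consider a scheme that is feasible against $S$ stragglers.
\begin{enumerate}
\item If $S\le d-2$, then $\sum_{n\in[N]}r_n\ge(S+1)m$.
\item If $S\ge d$, then any $N-S+d$ workers have total storage strictly greater than $dm$.
\item If $S\ge d-1$, then any $N-S+d-1$ workers have total storage at least $(d-\frac12)m$. Their total storage is at least $dm$ under any one of the following conditions:
\begin{itemize}
\item[(a)] the scheme decodes individually;
\item[(b)] $\F=\mathbb R$, $d$ is even, and all weights are positive;
\item[(c)] every response consists of linear combinations of the values of $F$ at the symbols that the worker stores.
\end{itemize}
\end{enumerate}
Except for case (a), these bounds hold even if the master only needs the scalar $y$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-proof1}.
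\end{IEEEproof}

When $N$ divides $K$, gradient coding \cite{GC} tolerates $S$ stragglers with $r_n=(S+1)m/N$. Part 1 shows that this is optimal among all linear encodings of the data as soon as $d\ge S+2$. By part 3, it is also optimal for $d=S+1$ under any of (a)--(c).

The theorem extends to polynomial maps $F:\F^p\to\F^{p'}$ of degree $d$, such as gradients of polynomial losses, if worker $n$ stores $r_n$ linear combinations of $m$ whole samples. Choose an output coordinate and a vector $\xi\in\F^p$ at which the degree-$d$ part of that coordinate is nonzero. Restricting the samples to $x_i\xi$ gives an instance of \eqref{eq-y}.

\subsection{Minimum Number of Workers}
\begin{theorem}
\label{th-workers}
For all $K,q,v$, all $d\ge2$ and all $S\ne d-1$,
\begin{equation}
\label{eq-Nstar}
N^*=\begin{cases}
K(S+1),&\text{if }S\le d-2,\\
d(K-1)+S+1,&\text{if }S\ge d.
\end{cases}
\end{equation}
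For $S=d-1$ we have $(d-\frac12)K\le N^*\le dK$, and the minimum is $dK$ under any of the conditions (a)--(c).
\end{theorem}
\begin{IEEEproof}
Substitute $r_n\le m/K$ in Theorem~\ref{th-storage}. Part 1 gives $N\ge K(S+1)$, and part 2 gives $N-S+d\ge dK+1$. Part 3 gives the lower bounds for $S=d-1$. The schemes of Lemma~\ref{le-base} satisfy (a) and (c) and give the upper bounds.
\end{IEEEproof}

For $S\ne d-1$, therefore, computing only the aggregate never saves a worker over individual decoding. The same count was known for the restricted workers of \cite{LCC} under individual decoding. Theorem~\ref{th-workers} removes both restrictions.

\begin{example}
Let $d=3$ and $K=10$. The scheme of \cite{CPA} uses $19$ workers and waits for all of them. Against one straggler, replication uses $20$ workers, and no scheme in our model uses fewer. Against six stragglers, LCC uses $34$ workers, and again no scheme uses fewer.
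\end{example}

The next example shows that Theorem~\ref{th-storage} is not a formal consequence of the bounds for one symbol per worker.

\begin{example}
Let $d\ge3$ and $S=d-1$, and consider $x_0^{d-2}\sum_{i=1}^mx_i^2$. With one stored symbol per worker, the argument of Section~\ref{sec-scalar} applies unchanged and requires $d(m+1)$ symbols. Now let each worker store $x_0$ and $m/K$ Lagrange-coded symbols. Then $2K+d-2$ workers suffice, and the total storage is about $2m$ for $m\gg K\gg d$. A storage converse must therefore use the sum structure of \eqref{eq-y}, and not only its degree.
\end{example}

\subsection{Nonlinear Decoding}
In learning applications the output is usually much shorter than the data. In that setting linear decoding is no loss.

\begin{theorem}
\label{th-nonlinear}
Suppose that the master only needs $y$, that it may use arbitrary smooth decoding maps, and that all responses together consist of $\ell$ real numbers. There is a constant $c=c(N,d)$ such that every scheme that is feasible against $S$ stragglers satisfies
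\begin{align}
\textstyle\sum_n r_n&\ge(S+1)m-c\ell&&\text{if }S\le d-2,\label{eq-nl1}\\
\textstyle\sum_n r_n&\ge dm+\tfrac{m}{dN(N+1)}-c\ell&&\text{if }S=d.\label{eq-nl2}
\end{align}
Consequently, for fixed $K$, $d$ and $S\ne d-1$ there is $\epsilon>0$ such that every such scheme with $r_n\le qv$ and $\ell\le\epsilon qv$ uses at least the number of workers in \eqref{eq-Nstar}.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec-proof3}.
\end{IEEEproof}

The schemes of Lemma~\ref{le-base} recover $y$ from one scalar per worker, so this bound is attained when $qv$ is large.

\section{Proof of Theorem~\ref{th-storage}}
\label{sec-proof1}
For $s\le S$, any $N-S+s$ workers form a scheme that is feasible against $s$ stragglers. It therefore suffices to prove part 2 for $S=d$ and part 3 for $S=d-1$.

\subsection{Reformulation by Multilinear Forms}
A multilinear form on $\F^m$ is \emph{local to worker $n$} if it vanishes whenever one of its arguments lies in $\ker E_n$. It is \emph{$s$-robust} if, for every $\cS\subseteq[N]$ with $|\cS|\le s$, it is a sum of forms local to workers outside $\cS$. Define
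\begin{equation*}
\psi_{i,j}(h^1,\dots,h^j)\triangleq h^1_i\cdots h^j_i,\qquad
\phi\triangleq\sum_{i=1}^m\omega_i\psi_{i,d}.
\end{equation*}

\begin{lemma}
\label{le-forms}
The form $\phi$ is $S$-robust, and so is $\psi_{i,j}$ for every $i$ and $1\le j\le d-1$. Under individual decoding, every $\psi_{i,d}$ is $S$-robust as well.
\end{lemma}
\begin{IEEEproof}
Fix $\cS$. By linear decoding, $y=\sum_{n\notin\cS}f_n(E_nx)$ for some smooth functions $f_n$. Apply $\partial_{h^1}\cdots\partial_{h^d}$ at $x=0$. Here $\partial_h$ is the directional derivative $\nabla_h$ if $\F=\mathbb R$, and the Wirtinger derivative $\frac12(\nabla_h-\mathrm i\nabla_{\mathrm ih})$ if $\F=\mathbb C$. In both cases it is $\F$-linear in $h$. The left side gives a nonzero multiple of $\phi$, and the $n$-th term on the right gives a form local to worker $n$.

Setting the last $d-j\ge1$ arguments of $\phi$ to the $i$-th unit vector gives $\omega_i\psi_{i,j}$ and preserves locality. Under individual decoding, apply the first step to $F(x_i)$.
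\end{IEEEproof}

\subsection{Determinantal Lifting and Generic Tests}
Fix $j\ge1$, and let $e_1,\dots,e_j$ be the standard basis of $\F^j$. The \emph{lift} of a $j$-linear form $\psi$ is the following form on $m\times j$ matrices, where $\sigma$ runs over the permutations of $[j]$:
\begin{equation}
\label{eq-lift}
\widehat\psi(H^1,\dots,H^j)\triangleq\sum_\sigma\sgn(\sigma)\,
\psi(H^1e_{\sigma(1)},\dots,H^je_{\sigma(j)}).
\end{equation}
If $c_2,\dots,c_j$ enumerate $[j]\setminus\{a\}$, only one permutation contributes to the following value, so
\begin{equation}
\label{eq-unlift}
\widehat\psi(H,u^2e_{c_2}\T,\dots,u^je_{c_j}\T)=\pm\psi(He_a,u^2,\dots,u^j).
\end{equation}

\begin{lemma}
\label{le-local}
Let $T$ be a $j$-linear form local to worker $n$. Then $\widehat T(H^1,\dots,H^j)=0$ in each of the following cases.
\begin{enumerate}
\item For some $\lambda\ne0$, $E_nH^l\lambda=0$ for all $l\le j$.
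\item For some linearly independent $\lambda$ and $\lambda'$, $E_nH^l\lambda=E_nH^l\lambda'=0$ for all $l\le j-1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The right side of \eqref{eq-lift} is multilinear and alternating in $e_1,\dots,e_j$. Replacing these vectors by another basis therefore multiplies it by a nonzero constant. Use a basis that contains $\lambda$, or both $\lambda$ and $\lambda'$. In the first case, every term has an argument $H^l\lambda\in\ker E_n$. In the second case, every term applies one of $H^1,\dots,H^{j-1}$ to $\lambda$ or to $\lambda'$.
\end{IEEEproof}

Attach vectors $\lambda_n,\lambda_n'\in\F^j$ to each worker, and let $J\subseteq[N]$. Every worker has the \emph{test} $H\mapsto E_nH\lambda_n$. Each worker in $J$ has the second test $H\mapsto E_nH\lambda'_n$. A matrix \emph{passes} a test if the value is zero.

For $I\subseteq[m]$, consider the $m\times j$ matrices whose rows outside $I$ vanish. Let $\Theta_{J,I}$ map such a matrix to the list of all its test values. We use three subspaces:
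\begin{itemize}
\item $\cM_{J,I}$ is the kernel of $\Theta_{J,I}$;
\item $\cU_{J,I}\subseteq\F^m$ is the span of all columns of all matrices in $\cM_{J,I}$;
\item $\cX_{J,I}$ is the span of the matrices that vanish outside the rows $I$ and pass the tests of all workers but at most one.
\end{itemize}
We omit $I$ when $I=[m]$.

The map $\Theta_{J,I}$ depends linearly on the attached vectors. We choose them \emph{generic}: each of the finitely many maps $\Theta_{J,I}$ has its largest possible rank, all $\lambda_n\ne0$, and $\lambda_n,\lambda'_n$ are independent if $j\ge2$. These conditions hold on a nonempty Zariski open set.

\begin{lemma}
\label{le-generic}
We have $ue_a\T\in\cX_{J,I}$ for all $u\in\cU_{J,I}$ and $a\in[j]$. Moreover,
\begin{equation}
\label{eq-dimX}
\dim\cX_{J,I}\ge\dim\cM_{J,I}+\sum_{n\in[N]}\dim(E_n\cU_{J,I}).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Drop the subscripts $J,I$. Let $\Theta'$ be the map given by any other choice of attached vectors. We first show that
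\begin{equation}
\label{eq-flanders}
\Theta'(\cM)\subseteq\operatorname{im}\Theta,
\end{equation}
which is the lemma of \cite{Flanders}. Choose $H^1,\dots,H^\rho$ whose images form a basis of $\operatorname{im}\Theta$. Suppose that $H\in\cM$ and $\Theta'H\notin\operatorname{im}\Theta$. For small $t\ne0$, the vectors $(\Theta+t\Theta')H^l$ and $(\Theta+t\Theta')H=t\Theta'H$ are independent. This contradicts the maximality of the rank $\rho$.

Now let $\Theta'$ have the vector $e_a$ in one test of worker $n$, and the zero vector in all other tests. By \eqref{eq-flanders}, for every $H\in\cM$ some matrix has the value $E_nHe_a$ in that test and passes all the others. This matrix lies in $\cX$. Hence $\Theta(\cX)$ contains the direct sum, over all tests, of the corresponding spaces $E_n\cU$.

Since $\cX$ contains $\ker\Theta=\cM$, it contains the whole preimage of this direct sum. This proves \eqref{eq-dimX}. Each test value of $ue_a\T$ is a multiple of $E_nu$, so $ue_a\T$ lies in that preimage.
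\end{IEEEproof}

\begin{lemma}
\label{le-null}
Every $(j-1)$-robust $j$-linear form $\psi$ vanishes on $\cU_\emptyset\times\dots\times\cU_\emptyset$.
\end{lemma}
\begin{IEEEproof}
Let $H^1\in\cM_\emptyset$. For $2\le l\le j$, let $H^l$ pass all tests except possibly that of a worker $n_l$. Write $\psi$ as a sum of forms local to workers outside $\{n_2,\dots,n_j\}$. By the first case of Lemma~\ref{le-local}, $\widehat\psi(H^1,\dots,H^j)=0$. By multilinearity, $\widehat\psi$ vanishes on $\cM_\emptyset\times\cX_\emptyset^{j-1}$. The claim now follows from Lemma~\ref{le-generic} and \eqref{eq-unlift}.
\end{IEEEproof}

\subsection{Proof of Parts 1 and 3}
Counting equations gives
\begin{equation}
\label{eq-count}
\textstyle\sum_nr_n\ge jm-\dim\cM_\emptyset.
\end{equation}

\subsubsection{Part 1 and case (a)}
Take $j=S+1$. By Lemma~\ref{le-forms}, every $\psi_{i,j}$ is $(j-1)$-robust. By Lemma~\ref{le-null}, $u_i^j=0$ for all $u\in\cU_\emptyset$ and all $i$. Thus $\cM_\emptyset=\{0\}$, and \eqref{eq-count} gives the bound.

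\subsubsection{Case (b)}
Take $j=d$. Lemma~\ref{le-null} applied to $\phi$ gives $\sum_i\omega_iu_i^d=0$ for all $u\in\cU_\emptyset$. This forces $u=0$, and we conclude as before.

\subsubsection{The general bound of part 3}
Take $j=d$. Choose the attached vectors so that their first $d-1$ coordinates are also generic for $j=d-1$. A matrix of $\cM_\emptyset$ with zero last column then gives a matrix passing all tests for $j=d-1$. The proof of part 1, applied with $d-2$ stragglers, shows that this matrix is zero. So $H\mapsto He_d$ is injective on $\cM_\emptyset$, and $\dim\cM_\emptyset\le\dim\cU_\emptyset$.

Let $u\in\cU_\emptyset$ have the largest support $I$. All vectors of $\cU_\emptyset$ are supported in $I$. The bilinear form $\phi(\cdot,\cdot,u,\dots,u)$ is nondegenerate on $\F^I$, and it vanishes on $\cU_\emptyset\times\cU_\emptyset$ by Lemma~\ref{le-null}. Hence $\dim\cU_\emptyset\le m/2$, and \eqref{eq-count} gives $\sum_nr_n\ge(d-\frac12)m$.

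\subsubsection{Case (c)}
\label{sec-scalar}
This case needs only a partition argument of the kind used in \cite{Entangled,LCC,Singleton}. List the rows of all $E_n$, and suppose that there are fewer than $dm$. If any $d-1$ rows are deleted, $\phi$ is still a linear combination of the $d$-th tensor powers of the remaining rows.

Successively remove maximal independent sets of rows $B_2,\dots,B_d$. The remaining rows do not span, since otherwise every $B_l$ would be a basis and there would be at least $dm$ rows. So they annihilate some $h^1\ne0$.

Extend each $B_l$ to a basis. Every vector of the dual basis is annihilated by all rows of $B_l$ but at most one. Since $\phi(h^1,\cdot,\dots,\cdot)\ne0$, we can choose $h^l$ from the $l$-th dual basis so that $\phi(h^1,\dots,h^d)\ne0$. However, the tensor powers of all but at most $d-1$ rows vanish at $(h^1,\dots,h^d)$. This is a contradiction.

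\subsection{Proof of Part 2}
Let $S=d$ and $j=d$. The space $\cM_\emptyset$ may now be nonzero, because $\phi$ can vanish on a subspace by cancellation. We show that $\cM_\emptyset$ is then outweighed by the linear dependencies among the tests. To do so, we move the workers into $J$ one at a time.

\subsubsection{Dependencies}
Consider the map $G\mapsto(E_nG\lambda_n)_{n\notin J}$ on all $m\times d$ matrices. Let $\cD_J\subseteq\bigoplus_{n\notin J}\F^{r_n}$ be the annihilator of its image, and put
\begin{equation*}
\Gamma(J)\triangleq\dim\cD_J-\dim\cM_J.
\end{equation*}
By rank and nullity, $\Gamma(\emptyset)=\sum_nr_n-dm$. Our goal is $\Gamma(\emptyset)>0$.

For $n\notin J$, let $b_n$ be the dimension of the projection of $\cD_J$ on the $n$-th block. The kernel of this projection is $\cD_{J\cup\{n\}}$. The second test of worker $n$ maps $\cM_J$ into $E_n\cU_J$, with kernel $\cM_{J\cup\{n\}}$. Therefore
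\begin{equation}
\label{eq-step}
\Gamma(J)-\Gamma(J\cup\{n\})\ge b_n-\dim(E_n\cU_J).
\end{equation}

Let $\cZ_J$ be the span of the matrices $G$ with $E_nG\lambda_n=0$ for all $n\notin J$ but at most one. The vectors of the image that are supported on block $n$ form a space of dimension $r_n-b_n$, and $\cZ_J$ is the preimage of the direct sum of these spaces. The image has dimension $\sum_{n\notin J}r_n-\dim\cD_J$. Hence
\begin{equation}
\label{eq-codimZ}
\codim\cZ_J=\sum_{n\notin J}b_n-\dim\cD_J.
\end{equation}

\subsubsection{Orthogonality}
We claim that
\begin{equation}
\label{eq-orth}
\widehat\phi=0\quad\text{on }\cX_J^{d-1}\times\cZ_J.
\end{equation}
By multilinearity, we may assume that each of the $d$ arguments has at most one exceptional worker. Write $\phi$ as a sum of forms local to the other workers, which is possible because $S=d$. The term of a worker outside $J$ vanishes by the first case of Lemma~\ref{le-local}. The term of a worker in $J$ vanishes by the second case. This proves \eqref{eq-orth}.

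Let $a\ne b$, and let $c_2,\dots,c_{d-1}$ enumerate $[d]\setminus\{a,b\}$. From \eqref{eq-lift},
\begin{equation}
\label{eq-beta}
\widehat\phi(H,u^2e_{c_2}\T,\dots,u^{d-1}e_{c_{d-1}}\T,G)=\pm\beta_{ab}(H,G),
\end{equation}
where
\begin{equation*}
\beta_{ab}(H,G)\triangleq\sum_{i=1}^mt_i\,(H_{ia}G_{ib}-H_{ib}G_{ia})
\end{equation*}
and $t_i\triangleq\omega_iu^2_i\cdots u^{d-1}_i$. The superscripts on $u$ are indices. For $d=2$ we have $t_i=\omega_i$.

\begin{lemma}
\label{le-echelon}
Suppose that $t_i\ne0$ for $i\in I$. Let $\cX$ and $\cZ$ be spaces of $m\times d$ matrices such that the rows outside $I$ vanish on $\cX$, and all $\beta_{ab}$ vanish on $\cX\times\cZ$. Then $\codim\cZ\ge\dim\cX$.
\end{lemma}
\begin{IEEEproof}
Identify linear functionals with $m\times d$ matrices, and let $\mathcal C$ be the annihilator of $\cZ$. For a space $\mathcal V$ of matrices, let $\mathcal V^{(i)}$ be the space of $i$-th rows of those members whose earlier rows vanish. Then $\dim\mathcal V=\sum_i\dim\mathcal V^{(i)}$.

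For $H\in\cX$, the functional $\beta_{ab}(H,\cdot)$ lies in $\mathcal C$, and its $i$-th row is $t_i(H_{ia}e_b-H_{ib}e_a)\T$. For $h\ne0$, the vectors $h_ae_b-h_be_a$ span the hyperplane $h^\perp$. So $\mathcal C^{(i)}$ contains $h^\perp$ for every nonzero $h\in\cX^{(i)}$.

If $\dim\cX^{(i)}=1$, this gives $\dim\mathcal C^{(i)}\ge d-1\ge1$. If $\dim\cX^{(i)}\ge2$, it gives $\dim\mathcal C^{(i)}=d$. Thus $\dim\mathcal C^{(i)}\ge\dim\cX^{(i)}$ for every $i$, and we sum over $i$.
\end{IEEEproof}

\subsubsection{Induction}
Let $u\in\cU_J$ have the largest support $I$. Then $\cM_{J,I}=\cM_J$ and $\cU_{J,I}=\cU_J$. Set $u^2=\dots=u^{d-1}=u$. By Lemma~\ref{le-generic}, \eqref{eq-orth} and \eqref{eq-beta}, all $\beta_{ab}$ vanish on $\cX_{J,I}\times\cZ_J$. Lemma~\ref{le-echelon} and \eqref{eq-dimX} give
\begin{equation}
\label{eq-key}
\codim\cZ_J\ge\dim\cM_J+\sum_{n\in[N]}\dim(E_n\cU_J).
\end{equation}
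Summing \eqref{eq-step} over $n\notin J$, and using \eqref{eq-codimZ} and \eqref{eq-key}, we obtain
\begin{equation}
\label{eq-drift}
\sum_{n\notin J}\bigl(\Gamma(J)-\Gamma(J\cup\{n\})\bigr)\ge\dim\cM_J.
\end{equation}

For $J=[N]$, \eqref{eq-drift} says that $\cM_{[N]}=\{0\}$, so $\Gamma([N])=0$. Downward induction on $|J|$ then gives $\Gamma(J)\ge0$ for all $J$. Applying \eqref{eq-drift} once more at $J=\emptyset$ gives
\begin{equation}
\label{eq-final}
\Gamma(\emptyset)\ge\dim\cM_\emptyset/N.
\end{equation}

It remains to exclude $\Gamma(\emptyset)=0$. In that case $\cM_\emptyset=\{0\}$ by \eqref{eq-final}, and hence $\cD_\emptyset=\{0\}$. By \eqref{eq-codimZ}, $\cZ_\emptyset$ is the whole space. Since $\cX_\emptyset=\cZ_\emptyset$, \eqref{eq-orth} gives $\widehat\phi=0$, which contradicts \eqref{eq-unlift}. Part 2, and with it Theorem~\ref{th-storage}, is proved.

\section{Proof of Theorem~\ref{th-nonlinear}}
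\label{sec-proof3}
In this section, $O(\ell)$ denotes a quantity bounded by $\ell$ times a constant that depends only on $N$ and $d$.

The \emph{partition rank} of a multilinear form is the least number of terms in a decomposition into products $fg$, where $f$ and $g$ are multilinear forms in complementary nonempty sets of arguments. It is subadditive, and it does not increase when the arguments are composed with linear maps. We use the following result of Naslund \cite{Naslund}: over any field, a diagonal form $\sum_{i=1}^p\alpha_ih^1_i\cdots h^d_i$ with all $\alpha_i\ne0$ has partition rank $p$.

\subsection{Robustness up to Small Partition Rank}
Fix a set $\cS$ of at most $S$ stragglers. Then $y=\Psi(z_1,z_2,\dots)$, where $\Psi$ is smooth and the $z_s$ are the at most $\ell$ real numbers received. Apply $\partial_{h^1}\cdots\partial_{h^d}$ at $x=0$ and use the chain rule.

The terms with a first derivative of $\Psi$ are multiples of $d$-th derivatives of the $z_s$, so they are local forms. In every other term, $h^1$ occurs in a derivative of some $z_s$ along a proper subset of the arguments. Grouping these terms by $s$ and by the subset gives
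\begin{equation}
\label{eq-approx}
\phi=\sum_{n\notin\cS}T_n+\Xi_{\cS},
\end{equation}
where $T_n$ is local to worker $n$ and $\Xi_{\cS}$ has partition rank at most $2^d\ell$. If $\F=\mathbb R$, we now extend scalars to $\mathbb C$.

The proofs of Lemma~\ref{le-null} and of \eqref{eq-orth} treat each choice of exceptional workers separately, and there are at most $N^d$ choices. For each choice, the lifted local terms of \eqref{eq-approx} still vanish. What remains is $\widehat\Xi_{\cS}$, of partition rank at most $d!\,2^d\ell$.

Each space $\cX_J$ or $\cZ_J$ is a sum of at most $N$ subspaces, one for each exceptional worker. Write its identity map as a sum of linear maps into these subspaces, and expand. This gives two statements.
\begin{itemize}
\item[(A)] Let $j=S+1\le d-1$, and lift only the first $j$ arguments of $\phi$. The resulting form has partition rank $O(\ell)$ on $\cM_\emptyset\times\cX_\emptyset^{j-1}\times(\mathbb C^m)^{d-j}$.
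\item[(B)] Let $j=S=d$. For every $J$, the form $\widehat\phi$ has partition rank $O(\ell)$ on $\cX_J^{d-1}\times\cZ_J$.
\end{itemize}

\subsection{Proof of \eqref{eq-nl1}}
Choose $a\in[j]$ such that $\cW\triangleq\{He_a:H\in\cM_\emptyset\}$ has dimension at least $\dim\cM_\emptyset/j$. By (A), Lemma~\ref{le-generic} and \eqref{eq-unlift}, $\phi$ has partition rank $O(\ell)$ on $\cW^j\times(\mathbb C^m)^{d-j}$.

Choose $\dim\cW$ coordinates onto which $\cW$ projects bijectively. Restrict the last $d-j\ge1$ arguments to vectors supported on these coordinates. The result is a diagonal form with $\dim\cW$ nonzero terms. Hence $\dim\cM_\emptyset=O(\ell)$, and \eqref{eq-count} gives \eqref{eq-nl1}.

\subsection{Proof of \eqref{eq-nl2}}
We first show that \eqref{eq-key} holds up to $O(\ell)$. By (B) and Lemma~\ref{le-generic}, each of the forms \eqref{eq-beta} has partition rank $O(\ell)$ as a function of
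\begin{equation*}
(H,u^2,\dots,u^{d-1},G)\in\cX_J\times\cU_J^{d-2}\times\cZ_J.
\end{equation*}
Fix a shortest decomposition of each, and collect all factors that involve neither $H$ nor $G$. These are $O(\ell)$ polynomials on $\cU_J^{d-2}$ that vanish at the origin. Their common zero set therefore has an irreducible component $\Omega$ of codimension $O(\ell)$.

Choose $(u^2,\dots,u^{d-1})\in\Omega$ such that a coordinate $u^l_i$ is zero only if it vanishes on all of $\Omega$. Let $I\triangleq\{i:t_i\ne0\}$; for $d=2$, this is simply $I=[m]$. The linear equations $u^l_i=0$ that hold on $\Omega$ have rank $O(\ell)$. So the vectors of $\cU_J$ supported in $I$ form a subspace of codimension $O(\ell)$. It follows that $\cM_{J,I}$ has codimension $O(\ell)$ in $\cM_J$, and $\cU_{J,I}$ has codimension $O(\ell)$ in $\cU_J$.

At the chosen point, each term of the decompositions either vanishes or is a product of a linear form in $H$ and a linear form in $G$. Thus all $\beta_{ab}$ vanish on $\cX_J\times\cZ'$ for a subspace $\cZ'\subseteq\cZ_J$ of codimension $O(\ell)$. Apply Lemma~\ref{le-echelon} to $\cX_{J,I}$ and $\cZ'$, and then use \eqref{eq-dimX}. This gives \eqref{eq-key} up to $O(\ell)$.

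Consequently \eqref{eq-drift} holds up to $O(\ell)$, and the same induction gives $N\Gamma(\emptyset)\ge\dim\cM_\emptyset-O(\ell)$. Adding the definition of $\Gamma(\emptyset)$ yields
\begin{equation}
\label{eq-GD}
(N+1)\Gamma(\emptyset)\ge\dim\cD_\emptyset-O(\ell).
\end{equation}

Next, $\widehat\phi$ has partition rank at least $m$, by \eqref{eq-unlift}. By (B), it has partition rank $O(\ell)$ on $\cZ_\emptyset^d$. Extending each argument from $\cZ_\emptyset$ to the whole space adds at most $\codim\cZ_\emptyset$ terms, and $\codim\cZ_\emptyset\le N\dim\cD_\emptyset$ by \eqref{eq-codimZ}. Therefore $m\le dN\dim\cD_\emptyset+O(\ell)$. Together with \eqref{eq-GD}, this proves \eqref{eq-nl2}.

Finally, suppose that $r_n\le qv$ and that $N$ is smaller than the value in \eqref{eq-Nstar}. If $S\le d-2$, then $\sum_nr_n\le(S+1)m-qv$, and \eqref{eq-nl1} forces $\ell\ge qv/c$. If $S\ge d$, keep $N-S+d\le dK$ workers. They tolerate $d$ stragglers and store at most $dm$ symbols, so \eqref{eq-nl2} forces $\ell$ to be at least a constant fraction of $m$. Only finitely many values of $N$ occur, so a single $\epsilon$ serves for all of them.

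\section{Conclusion}
We studied exact polynomial aggregation against $S$ arbitrary stragglers, with arbitrary linear storage and smooth worker computations. Under linear decoding and with one matrix of storage per worker, replication uses the fewest workers for $S\le d-2$, and Lagrange coded computing uses the fewest for $S\ge d$. In these ranges, exploiting the sum and the polynomial together gains no worker over the better of the two. The same holds for smooth nonlinear decoders when the output is a scalar and the responses are sufficiently short.

One value of $S$ is not completely settled. For $S=d-1$ outside the cases (a)--(c), we have only proved $(d-\frac12)K\le N^*\le dK$. We expect the upper bound to be the true value.

\end{document}
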